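# How Many Constraints Does a Calm Indexation Need? Sharp Exponents for Uncertain Linear Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** An uncertain linear inequality system whose coefficient set is a closed convex subset of the unit ball of $\mathbb R^{n+1}$ can be discretized, with Hausdorff error $\varepsilon$ in that set, by $O(\varepsilon^{-n/2})$ inequalities. Cánovas, Henrion, López and Parra showed that, with infinitely many indices, all systems can be indexed without distorting their distance to a nominal one. We prove that these two features are incompatible, and we compute the price of stability. If the distance may be enlarged by a fixed factor $L>1$, the worst-case number of indices has exact order $\varepsilon^{-2n/3}$. For a fixed number $k$ of successive perturbations it has exact order $\varepsilon^{-n(k+1)/(k+2)}$. A fixed polyhedral nominal set saves exactly one perturbation, up to logarithmic factors. For one perturbation and $L=1$, the order is at least $\varepsilon^{-3n/4}$ for every norm, and exactly $\varepsilon^{-n}$ for polyhedral norms.

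## 1 Introduction

Our object of study is the system

$$\left\{a'x\le b,\ \binom ab\in U\right\},\tag{1}$$

in the variable $x\in\mathbb R^n$, $n\ge1$, with the uncertainty set $U\subset\mathbb R^{n+1}$ as parameter. Perturbations of $U$ are measured by the Hausdorff distance $d_H$. Much of stability theory is written instead for indexed systems $\sigma:T\to\mathbb R^{n+1}$, with the supremum distance $d_\infty$ and feasible set mapping $\mathscr F^T$.

Cánovas, Henrion, López and Parra [6] connect the two settings. Given a nominal set $U_0$, they assign to every $U$ a function $\mathscr I_U$ on $T=\mathbb R^{n+1}$, with range $U$, such that

$$d_\infty(\mathscr I_U,\mathscr I_{U_0})=d_H(U,U_0).\tag{2}$$

They then look for smaller index sets, and obtain explicit calmness constants when $T$ is finite. Our goal is to determine how small $T$ can be if (2) is kept up to a factor $L$, while the convex hull of $U$ is reproduced up to an error $\varepsilon$.

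Without any stability requirement, the answer has order $\varepsilon^{-n/2}$, by the theorems of Dudley [9] and Bronshtein and Ivanov [5]. The construction in [5] is a finite version of the projection strategy, which [6, Example 3.1] shows to be unstable. The pairwise strategy of [6, 7] also needs only $O(\varepsilon^{-n/2})$ indices (Remark 2.1), but it must see both sets before indexing either. Pairwise indexations are developed further in [4], again with $T=\mathbb R^{n+1}$. The Lipschitz parametrizations of [3, Chap. 9] likewise use a continuum of indices.

In computational geometry, Agarwal, Phillips and Yu [2] maintain approximations of size $O(\varepsilon^{-n/2})$ that are stable in another sense: few points change when an input point is inserted or deleted. The effect of Lipschitz requirements on approximation rates is studied, for general nonlinear methods, in [8]. We know of no earlier determination of the number of indices under a condition like (2).

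The table lists our worst-case results as $\varepsilon\downarrow0$, with $n$, $k$, $L$ and the norm fixed.

| Strategy | Constant | Order of the number of indices |
|---|---|---|
| $U_0$-based, one perturbation | any $L>1$ | $\varepsilon^{-2n/3}$ |
| $k$ successive perturbations | any $L>1$ | $\varepsilon^{-n(k+1)/(k+2)}$ |
| one Lipschitz map for all sets | $L$ large enough | $\varepsilon^{-n}$ |
| $U_0$-based, any norm | $L=1$ | at least $\varepsilon^{-3n/4}$ |
| $U_0$-based, polyhedral norm | $L=1$ | $\varepsilon^{-n}$ |

Section 3 proves the lower bounds in the first three rows. Section 4 constructs matching strategies and contains the main result, Theorem 4.1. Section 5 shows that the exponent drops to $nk/(k+1)$ for a fixed polyhedral nominal set. Section 6 treats $L=1$, the constant in (2).

## 2 Preliminaries

The distances $d$, $d_H$ and $d_\infty$ refer to an arbitrary norm $\|\cdot\|$ on $\mathbb R^{n+1}$, with closed unit ball $\mathbb B$. This covers the norms $\max\{\|a\|_*,|b|\}$ used in [6]. The Euclidean norm is $|\cdot|$, with closed unit ball $B$ and unit sphere $\mathbb S$.

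Let $\mathcal K$ be the family of nonempty closed convex subsets of $B$. Convexity is harmless here, because taking convex hulls preserves the solutions of (1) and does not increase $d_H$. For $U\in\mathcal K$, $h_U$ is the support function and $P_U$ is a selection of the metric projection for $\|\cdot\|$.

The letters $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $n$, $k$, $L$ and the norm. We write $f\asymp g$ if $cg\le f\le Cg$ for all small $\varepsilon$.

### 2.1 Finite Indexation Strategies

Let $T$ be finite. We call $\sigma:T\to\mathbb R^{n+1}$ an *$\varepsilon$-indexation* of $U\in\mathcal K$ if
$$d_H(\operatorname{conv}\operatorname{rge}\sigma,U)\le\varepsilon .$$

A *$k$-step strategy* from $U_0$, with accuracy $\varepsilon$ and constant $L$, assigns to each sequence $(U_0,\dots,U_j)$ in $\mathcal K$, $0\le j\le k$, an $\varepsilon$-indexation $\sigma_j$ of $U_j$. All of them have the same index set $T$, and along every sequence

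$$d_\infty(\sigma_j,\sigma_{j-1})\le L\,d_H(U_j,U_{j-1}).\tag{3}$$

Thus $\sigma_j$ may depend on earlier sets but not on later ones. Let $N_k(U_0;\varepsilon,L)$ be the least possible cardinality $\#T$, and put
$$N_k(\varepsilon,L):=\sup_{U_0\in\mathcal K}N_k(U_0;\varepsilon,L).$$
Let $N_\infty(\varepsilon,L)$ be the least $\#T$ for which some $L$-Lipschitz map $U\mapsto\mathscr I_U$ assigns an $\varepsilon$-indexation to every $U\in\mathcal K$.

The case $k=1$ is the finite counterpart of (2), and it transfers calmness in the same way. If $\mathscr F^T$ is calm at $(\sigma_0,x_0)$ with constant $\kappa$, then the discretized feasible set mapping $U_1\mapsto\mathscr F^T(\sigma_1)$ is calm at $(U_0,x_0)$ with constant $L\kappa$.

### 2.2 Tools from Convex Geometry

We use the following known results.

**(F1)** [5] Let $0<\varepsilon\le\rho$. Every nonempty compact convex set $W\subset\mathbb R^{n+1}$ of diameter at most $\rho$ has a subset of at most $C(\rho/\varepsilon)^{n/2}$ points whose convex hull is within Hausdorff distance $\varepsilon$ of $W$. For Euclidean balls this order is optimal, even if the points may lie outside $W$.

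**(F2)** (John; see [11]) Every nonempty compact convex set $S\subset\mathbb R^n$ satisfies $z+E\subset S\subset z+nE$ for some point $z$ and some centered, possibly degenerate, ellipsoid $E$.

**(F3)** (Alexandrov; see [11]) A finite convex function on a Euclidean space has a second-order Taylor expansion at almost every point.

**(F4)** [3, Sect. 9.4] There is a Lipschitz map $\mathscr R:\mathbb R^{n+1}\times\mathcal K\to\mathbb R^{n+1}$ with $\mathscr R(y,U)\in U$, and $\mathscr R(y,U)=y$ for $y\in U$. One takes the Steiner point of $U\cap(y+2rB)$, where $r$ is the Euclidean distance from $y$ to $U$.

*Remark 2.1* Suppose that $U_0$ and $U_1$ are both known in advance. Let $T$ be the union of the two finite sets given by (F1), and put $\sigma_i:=P_{U_i}|_T$. These are $\varepsilon$-indexations satisfying (3) with $L=1$, and $\#T\le C\varepsilon^{-n/2}$. The larger exponents for one perturbation are therefore the cost of fixing $\sigma_0$ first.

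## 3 Lower Bounds via a Sliding Vertex

In this section $U_0:=\frac12B$, and constants do not depend on $L$. We attach a flat cone to $U_0$. Some coefficient vector must lie near its vertex, but the vertex can move much faster than the set.

**Lemma 3.1** *Let $\Lambda\ge1$, $u\in\mathbb S$, $|b|\le\Lambda$, $u'b\ge1/\Lambda$ and $0<\delta\le1/(2\Lambda)$. Put $v:=\frac12u+\delta b$ and $V:=\operatorname{conv}(U_0\cup\{v\})\in\mathcal K$. Every $\varepsilon$-indexation $\sigma$ of $V$ has an index $t$ with*
$$u'\sigma(t)\ge u'v-C\varepsilon,\qquad|\sigma(t)-v|\le C\varepsilon/\sqrt\delta,$$
*where $C$ depends only on $\Lambda$ and the norm.*

*Proof* For $y\in U_0$ put $\beta:=\frac12-u'y$. Since $|y|^2\le\frac14$, we have $|y-\frac12u|^2\le\beta$. Hence
$$\sqrt\delta\,|v-y|\le\sqrt{\delta\beta}+\Lambda\delta\le C(\beta+\delta u'b)=Cu'(v-y).$$
The inequality between the outer terms also holds at $y=v$, so by convexity it holds on $V$.

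Take $t$ maximizing $u'\sigma(t)$, which gives the first estimate. Any $y\in V$ with $\|y-\sigma(t)\|\le\varepsilon$ then has $u'(v-y)\le C\varepsilon$, which gives the second. □

For $0<\tau\le1$ and $u\in\mathbb S$, set $v_u:=\frac12(1+\tau^2)u$ and $V_u:=\operatorname{conv}(U_0\cup\{v_u\})$. Then

$$d_H(V_u,U_0)\le C\tau^2,\qquad d_H(V_u,V_{\tilde u})\le C\tau|u-\tilde u|.\tag{4}$$

The first bound is clear. For the second, note that for $w\in\mathbb S$,
$$h_{V_u}(w)=\tfrac12\max\{1,(1+\tau^2)(1-s^2/2)\},\qquad s=|u-w|.$$
This function of $s$ is constant for $s\ge\sqrt2\tau$, and is therefore $\sqrt2\tau$-Lipschitz.

**Theorem 3.1** *For each $k\ge1$ there is $c>0$ such that, whenever $L\ge1$ and $L^2\varepsilon\le c$,*
$$N_k(\tfrac12B;\varepsilon,L)\ge c\,(L^k\varepsilon^{k+1})^{-n/(k+2)},\qquad N_\infty(\varepsilon,L)\ge c\,(L\varepsilon)^{-n}.$$

*Proof* Fix a $k$-step strategy. Put
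$$\tau:=(\varepsilon/L^k)^{1/(k+2)},\qquad\rho_0:=1,\qquad\rho_j:=L^j\tau^{j+1}\quad(1\le j\le k).$$
Then $\rho_k=\varepsilon/\tau$ and $\rho_j/\rho_{j-1}\le L\tau=(L^2\varepsilon)^{1/(k+2)}$. By Lemma 3.1 there is a constant $K\ge2$ such that every $\varepsilon$-indexation of $V_u$ has a value within Euclidean distance $K\rho_k$ of $v_u$.

Let $T_0:=T$. We choose $U_j=V_{u_j}$ successively, so that the sets
$$T_j:=\{t\in T:|\sigma_j(t)-v_{u_j}|\le K\rho_j\}$$
satisfy

$$\#T_j\le C(\rho_j/\rho_{j-1})^n\,\#T_{j-1}.\tag{5}$$

With the earlier sets fixed, draw $u_j$ uniformly from $\mathbb S$ if $j=1$, and from the cap $\{u\in\mathbb S:|u-u_{j-1}|\le\rho_{j-1}\}$ if $j\ge2$. By (3) and (4), each $t\in T_j$ satisfies

$$|\sigma_{j-1}(t)-v_{u_j}|\le(K+C)\rho_j.\tag{6}$$

If $L^2\varepsilon$ is small enough, the right-hand side is at most $\rho_{j-1}$. For $j\ge2$ we also have $|v_{u_j}-v_{u_{j-1}}|\le\rho_{j-1}$. Hence (6) forces $t\in T_{j-1}$.

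The point $\sigma_{j-1}(t)$ does not depend on $u_j$. So, for fixed $t$, (6) has probability at most $C(\rho_j/\rho_{j-1})^n$. Thus (5) holds in expectation, and therefore for some $u_j$. Multiplying these estimates gives $1\le\#T_k\le C\rho_k^n\,\#T$, which is the first claim.

Now let $\mathscr I$ be an $L$-Lipschitz assignment of $\varepsilon$-indexations. Take $\tau=c/L$, with $c$ so small that (4) yields
$$|\mathscr I_{V_u}(t)-\mathscr I_{V_{\tilde u}}(t)|\le\tfrac14|u-\tilde u|\quad\text{for all }t.$$
By Lemma 3.1, the sets $\{u:|\mathscr I_{V_u}(t)-v_u|\le CL\varepsilon\}$, $t\in T$, cover $\mathbb S$. Since $|v_u-v_{\tilde u}|\ge\frac12|u-\tilde u|$, each has diameter at most $CL\varepsilon$. The second claim follows. □

In particular, a one-step strategy from $\frac12B$ with $O(\varepsilon^{-n/2})$ indices must have $L\ge c\,\varepsilon^{-1/2}$. The sets used for the first claim tend to $U_0$ as $\varepsilon\downarrow0$, so restricting the strategy to a fixed neighborhood of $U_0$ does not help.

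## 4 Strategies with an Optimal Number of Indices

Each index will represent a guess about future perturbations, as in online computation with advice [10]. All guesses must obey (3), but only one per direction has to be correct.

Throughout the construction $\varepsilon\le\frac12$ is a power of two, and we aim at accuracy $C\varepsilon$. Rescaling $\varepsilon$ afterwards changes only the constants.

### 4.1 The Gap Function

Write $y=(\bar y,y_{n+1})$ and $Q:=[-1,1]^n$. We work with the directions $(p,1)$, $p\in Q$. Up to positive multiples, every direction has this form in one of $2(n+1)$ *charts*, obtained by letting a signed coordinate vector play the role of the last one.

For $U\in\mathcal K$, $\xi\in\mathbb R^n$ and $p\in Q$, define
$$g_U(\xi):=\max_{y\in U}\{y_{n+1}-(\sqrt n+1)|\bar y-\xi|\},\qquad\Phi_U(\xi):=(\xi,g_U(\xi)),$$
$$G_U(\xi,p):=h_U(p,1)-(p,1)'\Phi_U(\xi).$$

**Lemma 4.1** *The following hold for $U,V\in\mathcal K$, $\xi,\zeta\in\mathbb R^n$ and $p,q\in Q$.*

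(i) *$|\Phi_U(\xi)-\Phi_V(\zeta)|\le C(|\xi-\zeta|+d_H(U,V))$ and $|G_U-G_V|\le Cd_H(U,V)$.*

(ii) *$G_U(\cdot,p)$ is convex and nonnegative, and it vanishes at some point of $Q$.*

(iii) *Some $y\in U$ satisfies $h_U(p,1)-(p,1)'y\le G_U(\xi,p)$ and $|y-\Phi_U(\xi)|\le CG_U(\xi,p)$.*

(iv) *$G_U(\xi,q)+G_U(\zeta,p)=G_U(\xi,p)+G_U(\zeta,q)+(p-q)'(\xi-\zeta)$.*

*Proof* Items (i) and (iv) follow from the definitions. Next, $G_U(\xi,p)$ is the minimum over $y\in U$ of
$$\big[h_U(p,1)-(p,1)'y\big]+\big[(\sqrt n+1)|\bar y-\xi|+p'(\bar y-\xi)\big].$$
This expression is jointly convex in $(y,\xi)$. The first bracket is nonnegative and the second is at least $|\bar y-\xi|$. Both vanish when $y$ maximizes $(p,1)'y$ on $U$ and $\xi=\bar y$. This proves (ii). A minimizing $y$ satisfies (iii), since $y_{n+1}-g_U(\xi)=(\sqrt n+1)|\bar y-\xi|$. □

### 4.2 From Predictors to Indices

For a sequence $\mathbf U=(U_0,\dots,U_k)$ put
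$$\delta_j:=d_H(U_j,U_{j-1}),\qquad D_j:=\varepsilon+\sum_{i>j}\delta_i,\qquad G_j:=G_{U_j}.$$
Let $\Delta_j$ be the largest power of two not exceeding $\min\{1,D_j\}$. Then
$$1\ge\Delta_0\ge\dots\ge\Delta_k=\varepsilon,\qquad\Delta_j\le D_j\le C\Delta_j.$$
Any nonincreasing sequence $(\Delta_0,\dots,\Delta_k)$ of powers of two with $\Delta_0\le1$ and $\Delta_k=\varepsilon$ is called a *profile*.

A *predictor* consists of a profile and of maps $\xi_j=\xi_j(U_0,\dots,U_j)\in\mathbb R^n$, $0\le j\le k$. It *fits* $(\mathbf U,p)$ with constant $K$ if its profile is that of $\mathbf U$ and some $\zeta$ satisfies

$$G_k(\zeta,p)\le K\varepsilon,\qquad|\xi_j-\zeta|\le K\Delta_j\quad(0\le j\le k).\tag{7}$$

**Lemma 4.2** *Fix $U_0$ and $L>1$. Suppose that, in each chart, there are $N$ predictors such that every pair $(\mathbf U,p)$ with first set $U_0$ is fitted by one of them with constant $K$. Then $N_k(U_0;C\varepsilon,L)\le CN$, where $C$ also depends on $K$. The strategy can be chosen with $\operatorname{rge}\sigma_j\subset U_j$.*

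*Proof* Fix a chart, and suppose that (7) holds. Lemma 4.1(iii) gives $c_k\in U_k$ with
$$(p,1)'c_k\ge h_{U_k}(p,1)-K\varepsilon,\qquad|c_k-\Phi_{U_k}(\zeta)|\le C\varepsilon.$$
Define $c_{j-1}:=P_{U_{j-1}}(c_j)$ for $j=k,\dots,1$. Then $\|c_j-c_{j-1}\|\le\delta_j$ and $\|c_j-c_k\|\le D_j$. By Lemma 4.1(i), there is a constant $C_1$ with

$$\|c_j-\Phi_{U_j}(\xi_j)\|\le C_1\Delta_j.\tag{8}$$

Put $M:=1+12/(L-1)$ and choose $\gamma>0$ with $\gamma M^k\le\min\{1,(L-1)/2\}$. Let $Z$ be a finite $\gamma/2$-net of $C_1\mathbb B$.

An index $t$ consists of a predictor and a tuple $(w_0,\dots,w_k)\in Z^{k+1}$. Using the profile of that predictor, set
$$z_j:=P_{U_j}\big(\Phi_{U_j}(\xi_j)+\Delta_jw_j\big),\qquad y_0:=z_0,$$
$$y_j:=\begin{cases}z_j&\text{if }\|z_j-y_{j-1}\|\le L\delta_j,\\P_{U_j}(y_{j-1})&\text{otherwise,}\end{cases}$$
and define $\sigma_j(t):=y_j$. This point lies in $U_j$ and depends only on $t$ and $U_0,\dots,U_j$. Condition (3) holds for every index.

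Given $(\mathbf U,p)$, take a fitting predictor. By (8), we can choose the $w_j$ so that $\|z_j-c_j\|\le\gamma\Delta_j\le\gamma D_j$. We claim that
$$e_j:=\|y_j-c_j\|\le M^j\gamma D_j.$$
This is clear when $y_j=z_j$. Otherwise
$$L\delta_j<\|z_j-y_{j-1}\|\le\gamma D_j+\delta_j+e_{j-1},$$
while by induction $e_{j-1}\le M^{j-1}\gamma(D_j+\delta_j)$. Our choice of $\gamma$ gives $\delta_j\le4M^{j-1}\gamma D_j/(L-1)$. Therefore
$$e_j\le e_{j-1}+2\delta_j\le M^{j-1}\gamma D_j+3\delta_j\le M^j\gamma D_j,$$
as claimed. In particular $e_k\le\varepsilon$, so $(p,1)'\sigma_k(t)\ge h_{U_k}(p,1)-C\varepsilon$.

Collecting the indices of all charts makes $\sigma_k$ a $C\varepsilon$-indexation of $U_k$. For $j<k$, continue the sequence by $U_j=\dots=U_k$. Then (3) gives $\sigma_j=\sigma_k$, so $\sigma_j$ has the same accuracy. □

### 4.3 Counting Predictors

**Lemma 4.3** *Let $S\subset\mathbb R^n$ be nonempty, compact and convex, and let $0<\alpha\le1$. Some $Y\subset S$ with $\#Y\le C\alpha^{-n}$ meets $(1-\alpha)\xi+\alpha S$ for every $\xi\in S$.*

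*Proof* Assume that $S$ is not a singleton. By (F2), in a suitable Euclidean structure on its affine hull, $S$ contains a unit ball and lies in a ball of radius $n$. Each set $(1-\alpha)\xi+\alpha S\subset S$ then contains a ball of radius $\alpha$. Take for $Y$ a maximal $\alpha$-separated subset of $S$. □

Given a profile, put $\Delta_{-1}:=\theta_{-1}:=1$ and, for $0\le j\le k$,

$$\theta_j:=\min\Big\{\theta_{j-1},\sqrt{\theta_{j-1}\Delta_j/\Delta_{j-1}}\Big\},\qquad r_j:=\Delta_{j-1}\theta_j/\theta_{j-1}.\tag{9}$$

Call step $j$ *active* if $\theta_j$ equals the square root. Step $0$ is always active. We have $r_j\theta_j\le\Delta_j$, with equality at active steps. At inactive steps, $r_j=\Delta_{j-1}$ and $\theta_j=\theta_{j-1}$. In both cases $\Delta_j\le r_j\le\Delta_{j-1}$.

Let $m$ be the last active step, and put $\theta:=\theta_m=\theta_k$.

**Proposition 4.1** *For each profile there is a family of at most $C(\theta/\varepsilon)^n$ predictors such that every $(\mathbf U,p)$ with that profile is fitted by one of them, with a constant depending only on $n$, $k$ and the norm.*

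*Proof* A predictor will be a sequence of choices. Each choice picks, by its position, an element of a finite list determined by the earlier choices and the sets seen so far. The length of each list has a bound depending only on the profile, which we call its *cost*. If an instruction cannot be carried out, the predictor outputs $0$ from then on. The number of predictors is the product of the costs. It suffices to describe the right choices for a given $(\mathbf U,p)$.

Take $\xi^*\in Q$ with $G_k(\xi^*,p)=0$. By Lemma 4.1(i), there is a constant $C_0$ with $G_j(\xi^*,p)\le C_0\Delta_j$ for all $j$.

For $-1\le j<m$ we produce, by time $j$ and at total cost $C\Delta_j^{-n}$, points $\xi_j,p_j$ with

$$|\xi_j-\xi^*|\le C\Delta_j,\qquad|p_j-p|\le C\theta_j.\tag{10}$$

Start with $\xi_{-1}=p_{-1}=0$. Let $0\le j\le m$, and assume (10) for $j-1$.

*Refining position and direction together.* Suppose that step $j$ is active, and put $\lambda:=\Delta_{j-1}/\theta_{j-1}=r_j/\theta_j$. We use Minty's parametrization of monotone sets [12]. The point $\xi^*+\lambda p$ is within $C\Delta_{j-1}$ of $\xi_{j-1}+\lambda p_{j-1}$. At cost $C(\Delta_{j-1}/r_j)^n$, choose $\omega$ with $|\xi^*+\lambda p-\omega|\le r_j$. The compact set
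$$A_j:=\{(\xi,q)\in Q\times Q:\ G_j(\xi,q)\le C_0\Delta_j,\ |\xi+\lambda q-\omega|\le r_j\}$$
is available at time $j$ and contains $(\xi^*,p)$.

For $(\xi,q)\in A_j$, items (ii) and (iv) of Lemma 4.1 give $(q-p)'(\xi-\xi^*)\ge-2C_0\Delta_j$. Since $\lambda\Delta_j=r_j^2$,
$$|\xi-\xi^*|^2+\lambda^2|q-p|^2\le4r_j^2+4C_0\lambda\Delta_j\le Cr_j^2.$$
Thus every element of $A_j$ satisfies

$$|\xi-\xi^*|\le Cr_j,\qquad|q-p|\le C\theta_j.\tag{11}$$

Pick one element by a fixed rule. If step $j$ is inactive, $(\xi_{j-1},p_{j-1})$ already satisfies (11). In either case the total cost so far is $Cr_j^{-n}$.

*Refining the position alone.* If $j<m$, let $p_j$ be the second component of this pair. At cost $C(r_j/\Delta_j)^n$, choose $\xi_j$ within $\Delta_j$ of $\xi^*$. This establishes (10) for $j$.

*The last choice.* If $j=m$, let $S$ be the convex hull of the first components of $A_m$. For $(\xi,q)\in A_m$, Lemma 4.1(iv) and (11) yield
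$$G_m(\xi,p)\le2C_0\Delta_m+Cr_m\theta_m\le C\Delta_m.$$
By convexity and Lemma 4.1(i), $G_k(\cdot,p)\le C\Delta_m$ on $S$.

Apply Lemma 4.3 with $\alpha:=\varepsilon/\Delta_m$. The list $Y$ is available at time $m$. At cost $C\alpha^{-n}$, choose $\zeta\in Y\cap((1-\alpha)\xi^*+\alpha S)$. Since $G_k(\xi^*,p)=0$, convexity gives
$$G_k(\zeta,p)\le C\alpha\Delta_m=C\varepsilon.$$
Put $\xi_j:=\zeta$ for $j\ge m$. For $j<m$ we have $|\zeta-\xi^*|\le Cr_m\le C\Delta_j$, so (7) follows from (10). The total cost is
$$Cr_m^{-n}(\Delta_m/\varepsilon)^n=C(\theta/\varepsilon)^n.\qquad\square$$

**Theorem 4.1** *For every norm, every $k\ge1$ and every $L>1$,*
$$N_k(\varepsilon,L)\asymp\varepsilon^{-n(k+1)/(k+2)}.$$
*The upper bound is attained with $\operatorname{rge}\sigma_j\subset U_j$, that is, by subsystems of* (1).

*Proof* The lower bound is Theorem 3.1. Put $\tau:=\varepsilon^{1/(k+2)}$. By Lemma 4.2 and Proposition 4.1, it remains to show that the sum of $\theta^n$ over all profiles is at most $C\tau^n$.

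Set $\phi_j:=\Delta_j/r_j$, so that $\phi_j\ge\theta_j\ge\theta$. By (9), $\phi_j=(\Delta_j/\theta_j)/(\Delta_{j-1}/\theta_{j-1})$, and hence

$$\Delta_j=\theta_j\phi_0\cdots\phi_j.\tag{12}$$

For $j=k$ this gives $\varepsilon\ge\theta^{k+2}$. So $\theta=\rho\tau$ with $\rho\le1$. The same identity shows that
$$\rho\tau\le\theta_j\le\phi_j\le\varepsilon/\theta^{k+1}=\rho^{-(k+1)}\tau.$$
Inserting these bounds in (12), we obtain
$$\rho^{j+2}\le\Delta_j/\tau^{j+2}\le\rho^{-(k+1)(j+2)}.$$
The $\Delta_j$ are powers of two, so at most $C(i+1)^k$ profiles have $2^{-i-1}<\rho\le2^{-i}$. The sum is therefore at most
$$C\tau^n\sum_{i\ge0}(i+1)^k2^{-in}\le C\tau^n.\qquad\square$$

### 4.4 A Single Lipschitz Indexation

The limiting exponent $n$ is attained by combining (F4) with a grid, as in the kernel construction of [1].

**Theorem 4.2** *There is $L_0$, depending only on $n$ and the norm, such that $N_\infty(\varepsilon,L)\asymp\varepsilon^{-n}$ for every fixed $L\ge L_0$.*

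*Proof* In each chart, let $\xi$ run through an $\varepsilon$-net of $Q$ with at most $C\varepsilon^{-n}$ points. Put $\mathscr I_U(\xi):=\mathscr R(\Phi_U(\xi),U)\in U$. By Lemma 4.1(i), this is Lipschitz in $(\xi,U)$, with a constant independent of $\varepsilon$.

If $\xi^*\in Q$ is a zero of $G_U(\cdot,p)$, then by Lemma 4.1(iii) the point $\Phi_U(\xi^*)$ belongs to $U$ and maximizes $(p,1)'y$ there. Some $\mathscr I_U(\xi)$ lies within $C\varepsilon$ of it, so $\mathscr I_U$ is a $C\varepsilon$-indexation. The lower bound is in Theorem 3.1. □

## 5 Polyhedral Nominal Sets

The explicit calmness constants of [6, Sect. 5] concern nominal sets that are polytopes. For these sets the first perturbation is almost free.

**Theorem 5.1** *Let $U_0\in\mathcal K$ be a polytope, $k\ge1$ and $L>1$. For small $\varepsilon$,*
$$c\,\varepsilon^{-nk/(k+1)}\le N_k(U_0;\varepsilon,L)\le C\varepsilon^{-nk/(k+1)}\log^{n+k}(1/\varepsilon),$$
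*where $C$ also depends on the number of vertices of $U_0$.*

*Proof* Taking $U_1=\frac12B$ leaves a $(k-1)$-step strategy from $\frac12B$. The lower bound thus follows from Theorem 3.1, or from (F1) when $k=1$.

For the upper bound, fix a chart and a profile. Let $v_i$ be the vertices of $U_0$, and put
$$\beta_i(p):=h_{U_0}(p,1)-(p,1)'v_i.$$
Partition $Q$ according to the values of the integers $\lceil\log_2\max\{1,\beta_i(p)/\Delta_0\}\rceil$. These are determined by the signs of $O(\log(1/\varepsilon))$ affine functions $(p,1)'(v_l-v_i)-2^s\Delta_0$. An arrangement of $H$ hyperplanes in $\mathbb R^n$ has $O(H^n)$ faces, so there are at most $C\log^n(1/\varepsilon)$ classes. For $p,q$ in the same class,

$$\beta_i(q)\le2\beta_i(p)+\Delta_0.\tag{13}$$

For a class $R$, let $S_R$ be the closed convex hull of those $\xi\in Q$ with $G_0(\xi,p)\le C_0\Delta_0$ for some $p\in R$. For such a pair $(\xi,p)$, write the point $y$ of Lemma 4.1(iii) as a convex combination of the $v_i$. By (13), $h_{U_0}(q,1)-(q,1)'y\le C\Delta_0$ for every $q\in R$. Since $|y-\Phi_{U_0}(\xi)|\le C\Delta_0$, convexity gives
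$$G_0\le C\Delta_0\quad\text{on }S_R\times R.$$
Lemma 4.1(iv) now yields $|(p-q)'(\xi-\zeta)|\le C\Delta_0$ for $p,q\in R$ and $\xi,\zeta\in S_R$.

Let $\ell_1,\dots,\ell_n\in[0,\sqrt n]$ be the semiaxes of the ellipsoid that (F2) associates with $S_R$. In its principal axes, $S_R$ lies in a box with sides $2n\ell_i$, and $R$ lies in a box with sides $C\min\{1,\Delta_0/\ell_i\}$. So $S_R\times R$ is covered by
$$C\prod_{i=1}^n\Big(1+\frac{\ell_i}{\Delta_0}\Big)\Big(1+\min\Big\{\frac1{\Delta_0},\frac1{\ell_i}\Big\}\Big)\le C\Delta_0^{-n}$$
balls of radius $\Delta_0$.

We now change step $0$ in Proposition 4.1. Put $\theta_0:=\Delta_0$, regard step $0$ as active, and keep (9) for $j\ge1$. First choose the class $R$ of $p$, and note that $\xi^*\in S_R$.

- If $m\ge1$, choose one of the above balls containing $(\xi^*,p)$. This gives (10) for $j=0$, and the construction continues unchanged.
- If $m=0$, make the last choice at once, with $S=S_R$.

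In both cases the total cost is $C(\theta/\varepsilon)^n\log^n(1/\varepsilon)$. Since $\Delta_0/\theta_0=1$, identity (12) for $j=k$ becomes $\varepsilon=\theta\phi_1\cdots\phi_k\ge\theta^{k+1}$. There are at most $C\log^k(1/\varepsilon)$ profiles, and Lemma 4.2 completes the proof. □

## 6 Nonexpansive Strategies

The assumption $L>1$ in Theorem 4.1 cannot be dropped. The lower bounds below apply, in particular, to every finite strategy satisfying the identity (2).

**Theorem 6.1** (i) *For every norm, $N_1(\frac12B;\varepsilon,1)\ge c\,\varepsilon^{-3n/4}$ for small $\varepsilon$.*

(ii) *If $\mathbb B$ is a polytope, then $N_1(\varepsilon,1)\asymp\varepsilon^{-n}$.*

*Proof* *Lower bounds.* Let $U_0=\frac12B$, and let $\psi$ be the support function of $\mathbb B$. For $u\in\mathbb S$, take $b_u\in\mathbb B$ with $u'b_u=\psi(u)$. For small $\delta$, put $v:=\frac12u+\delta b_u$ and $U_1:=\operatorname{conv}(U_0\cup\{v\})$. Then $d_H(U_1,U_0)\le\delta$.

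Let $t$ be the index given by Lemma 3.1 for $\sigma_1$. Since $L=1$, the vector $b:=(\sigma_1(t)-\sigma_0(t))/\delta$ belongs to $\mathbb B$. Also $u'\sigma_0(t)\le\frac12+C\varepsilon$. Consequently,

$$\psi(u)-u'b\le C\varepsilon/\delta,\qquad|\sigma_0(t)-\tfrac12u|\le C\varepsilon/\sqrt\delta+\delta|b-b_u|.\tag{14}$$

The function $\psi$ is positively homogeneous and Lipschitz. By (F3), there are therefore $K>0$ and a set $\Omega\subset\mathbb S$ of positive outer measure such that
$$\psi(u+w)\le\psi(u)+b_u'w+K|w|^2\qquad(u\in\Omega,\ w\in\mathbb R^{n+1}).$$
Combining this with $b'(u+w)\le\psi(u+w)$ at $w=(b-b_u)/(2K)$ gives
$$|b-b_u|^2\le4K(\psi(u)-u'b).$$
With $\delta=\sqrt\varepsilon$, (14) shows that the balls of radius $C\varepsilon^{3/4}$ around the points $\sigma_0(t)$ cover $\frac12\Omega$. This proves (i).

If $\mathbb B$ is a polytope, take instead a closed cap $\Omega$ of directions that are maximized only at one vertex $b^*$. For $u\in\Omega$, the inequality $|b-b^*|\le Cu'(b^*-b)$ holds at all vertices $b$, and hence on $\mathbb B$. With $\delta$ a small constant, (14) gives a cover of $\frac12\Omega$ by $\#T$ balls of radius $C\varepsilon$.

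*Upper bound in* (ii). Fix $U_0\in\mathcal K$, and let $\varepsilon\le1$ be a power of two. For each nonempty proper face $F$ of $\mathbb B$, fix $b_F\in F$ and put $E_F:=\operatorname{span}(F-F)$. Let $C_2$ be a sufficiently large constant. An index is a tuple $t=(\eta,F,\hat z,i)$, where:

- $\eta\in[\varepsilon,1]$ is a power of two;
- $\hat z$ belongs to an $\eta/2$-net of $\{z\in C_2B:d(z,\operatorname{bd}(U_0+E_F))\le C_2\eta\}$;
- $1\le i\le C(\eta/\varepsilon)^{n/2}$.

The net needs only $C\eta^{-n}$ points. Indeed, the relevant part of $\operatorname{bd}(U_0+E_F)$ lies in the boundary of a compact convex set, which is the image of a surrounding sphere under the nonexpansive Euclidean projection. Thus
$$\#T\le C\sum_\eta\eta^{-n/2}\varepsilon^{-n/2}\le C\varepsilon^{-n}.$$

Let $s_0$ be the least $s\ge0$ with $d(\hat z+sb_F,U_0)\le s+\eta/2$, or $s_0:=0$ if there is none. Define
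$$\sigma_0(t):=P_{U_0}(\hat z+s_0b_F).$$
Given $U_1$, put $\delta:=d_H(U_1,U_0)$ and
$$W:=\{y\in U_1:\|y-\sigma_0(t)\|\le\delta+\varepsilon,\ \|y-\hat z-\delta b_F\|\le C_2\eta\}.$$
This convex set does not depend on $i$.

If $W$ is empty, let $\sigma_1(t):=P_{U_1}(\sigma_0(t))$. Otherwise, list the points that (F1) provides for $W$, with repetitions if needed. Let $\sigma_1(t)$ be a point of $\sigma_0(t)+\delta\mathbb B$ nearest to the $i$-th of them, and hence within $\varepsilon$ of it. Then (3) holds with $L=1$, and $\operatorname{rge}\sigma_1\subset U_1+\varepsilon\mathbb B$.

To get accuracy $C\varepsilon$, it suffices to show that any maximizer $x$ of $u'y$ on $U_1$, $u\in\mathbb S$, belongs to one of the sets $W$. Put $s:=d(x,U_0)\le\delta$. Let $\eta$ be the largest power of two not exceeding $\min\{1,\varepsilon+\delta-s\}$, so that $\delta-s\le C\eta$.

If $s>0$, write $x=x_0+sb$ with $x_0\in U_0$ and $\|b\|=1$. Let $F$ be the smallest face of $\mathbb B$ containing $b$. A functional supporting $U_0+s\mathbb B$ at $x$ is maximized on $U_0$ at $x_0$ and is constant on $F$. Hence $z:=x-sb_F$ lies in $\operatorname{bd}(U_0+E_F)$.

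If $s=0$, let $F$ be a vertex and $z:=x$. Since $u'x\ge h_{U_0}(u)-C\delta$, we have $d(z,\operatorname{bd}U_0)\le C\delta\le C\eta$.

In both cases some net point satisfies $\|\hat z-z\|\le\eta/2$. Then $d(\hat z+sb_F,U_0)\le s+\eta/2$, so $s_0\le s$ and
$$\|x-\sigma_0(t)\|\le\tfrac\eta2+(s-s_0)+\big(s_0+\tfrac\eta2\big)\le\delta+\varepsilon.$$
Moreover $\|x-\hat z-\delta b_F\|\le\eta/2+\delta-s\le C_2\eta$. Thus $x\in W$. Finally, the choice $U_1=U_0$ gives $\sigma_1=\sigma_0$, so $\sigma_0$ is also a $C\varepsilon$-indexation. □

*Remark 6.1* (i) The coefficient norm of [6] is polyhedral when $n=1$, and when the variables carry the $\ell_1$ or the $\ell_\infty$ norm. In these cases an arbitrarily small relaxation of the constant in (2) lowers the exponent from $n$ to $2n/3$.

(ii) Our lower bounds concern indexations that approximate the coefficient set. They do not address schemes that approximate only the feasible set.

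(iii) We have not determined the order of $N_1(\varepsilon,1)$ for non-polyhedral norms, nor whether Theorem 5.1 needs its logarithmic factor.

## References

1. Agarwal PK, Har-Peled S, Varadarajan KR (2004) Approximating extent measures of points. J ACM 51:606–635
2. Agarwal PK, Phillips JM, Yu H (2010) Stability of ε-kernels. arXiv:1003.5874
3. Aubin JP, Frankowska H (1990) Set-valued analysis. Birkhäuser, Boston
4. Beer G, Cánovas MJ, López MA, Parra J (2021) Lipschitz modulus of linear and convex inequality systems with the Hausdorff metric. Math Program 189:75–98
5. Bronshtein EM, Ivanov LD (1975) The approximation of convex sets by polyhedra. Siberian Math J 16:852–853
6. Cánovas MJ, Henrion R, López MA, Parra J (2018) Indexation strategies and calmness constants for uncertain linear inequality systems. In: Gil E et al (eds) The mathematics of the uncertain. Studies in systems, decision and control, vol 142. Springer, Cham
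7. Chan TCY, Mar PA (2017) Stability and continuity in robust optimization. SIAM J Optim 27:817–841
8. Cohen A, DeVore R, Petrova G, Wojtaszczyk P (2022) Optimal stable nonlinear approximation. Found Comput Math 22:607–648
9. Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. J Approx Theory 10:227–236
10. Emek Y, Fraigniaud P, Korman A, Rosén A (2011) Online computation with advice. Theor Comput Sci 412:2642–2656
11. Gruber PM (2007) Convex and discrete geometry. Springer, Berlin
12. Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Math J 29:341–346
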